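# SINE SERIES SMOOTHING IN EQUIDISTANT GAUSSIAN REGRESSION AND A SHORT PROOF OF NUSSBAUM'S THEOREM

Claude

*Autonomous unpublished manuscript*

Nussbaum (1985) found the exact asymptotic minimax risk for regression with equidistant design and normal errors, over a Sobolev class of integer order without boundary conditions. We give a short, self-contained proof of his theorem, for both the discrete and the integrated squared error. It uses no splines, no eigenvalue estimates and no earlier minimax theorem. The class lies within a sine ellipsoid plus a space of polynomials, and the polynomials add only $O(n^{-1})$ to the discrete risk. One Bayesian calculation gives the lower bound for both losses.

*AMS subject classifications.* Primary 62G08, 62G20; secondary 62C20.
*Key words and phrases.* Nonparametric regression, Pinsker constant, sine series, boundary correction.

## 1. Introduction and main result

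In most curve estimation problems the minimax risk is known only up to a constant factor. Pinsker (1980) determined the factor for ellipsoids observed in Gaussian white noise, and hence for periodic Sobolev classes. Regression on an interval presents two further obstacles: the function is observed at finitely many points, and it need not be periodic. Nussbaum (1985) overcame both through sharp eigenvalue estimates for a matrix arising in natural spline interpolation. Speckman (1985) studied the corresponding problem for linear estimators, also by means of splines.

Later work extended the theory to nonnormal errors (Golubev and Nussbaum, 1990) and to random designs (Efromovich, 1996). There are also streamlined treatments of Pinsker's bound for ellipsoids in white noise (Belitser and Levit, 1995; Tsybakov, 2009, Chapter 3), which leave the two obstacles aside. Asymptotic equivalence (Brown and Low, 1996; Reiß, 2008) addresses the first obstacle for bounded losses, but the nonperiodic white noise problem then remains to be solved. Our aim is a direct proof of Nussbaum's whole theorem from elementary facts.

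The data are

$$y_i=f(x_i)+\xi_i,\qquad x_i=(i-1)/(n-1),\qquad i=1,\dots,n,$$

with independent standard normal $\xi_i$. Write $\|\cdot\|$ for the norm of $L_2=L_2([0,1])$, and put $\|f\|_n^2=n^{-1}\sum_i f^2(x_i)$. Fix an integer $m\ge1$ and a number $P>0$, and set

$$\Theta=W_2^m(P)=\{f\in L_2:\ D^mf\in L_2,\ \|D^mf\|^2\le P\}.$$

Here $D$ is the distributional derivative, and members of $\Theta$ are taken to be continuous. An estimator is any measurable map $\hat f:\mathbb R^n\times[0,1]\to\mathbb R$, and $\mathscr F_n$ is the set of all estimators. An estimate outside $L_2$ has infinite $L_2$-loss.

**THEOREM 1** (Nussbaum, 1985). *Put*

$$\gamma(m,P)=(P(2m+1))^{1/(2m+1)}\Big(\frac{m}{\pi(m+1)}\Big)^{2m/(2m+1)}.$$

*In the above model,*

(i) $\displaystyle\lim_{n\to\infty}\ \inf_{\hat f\in\mathscr F_n}\ \sup_{f\in\Theta}\ n^{2m/(2m+1)}E_f\|\hat f-f\|_n^2=\gamma(m,P)$;

(ii) $\displaystyle\lim_{n\to\infty}\ \inf_{\hat f\in\mathscr F_n}\ \sup_{f\in\Theta}\ n^{2m/(2m+1)}E_f\|\hat f-f\|^2=\gamma(m,P)$.

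As in the original, a single linear estimator will attain both bounds. The saving comes from never looking for the principal axes of $\Theta$. The functions $\sin\pi jx$, $j\le n-2$, are exactly orthogonal for all three quadratic forms in the problem: $\|f\|^2$, $\|f\|_n^2$ and $\|D^mf\|^2$. What the sine series miss of $\Theta$ is a polynomial of degree at most $m$, which least squares removes. In the lower bound, a fourth moment inequality applied to the *posterior* disposes of the prior mass outside $\Theta$.

Several ingredients are borrowed. The filter and the normal prior are Pinsker's. Repairing a trigonometric series with a polynomial is classical (Lanczos, 1966); for its use in regression see Eubank and Speckman (1990) and Efromovich (1999). The corrected smoother of Section 3 has the form used by Speckman (1988) for partial linear models; see also Eubank and Speckman (1991) on bias reduction. Step functions link discrete and continuous models in Brown and Low (1996), and Lemma 2.1 is an inequality of Paley–Zygmund type. The contribution here is the resulting proof of Theorem 1, which we have not seen elsewhere.

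Section 2 proves the lower bounds and treats the sine ellipsoid. Section 3 removes the boundary conditions. Section 4 completes the proof and ends with some remarks.

We write $Y=(y_i)$ and $\xi=(\xi_i)$. A function is identified with its vector of values at the $x_i$ whenever it is combined with vectors or matrices. The letter $C$ stands for varying constants that depend only on $m$ and $P$, and $n$ is assumed to exceed such a constant. The index $j$ runs over positive integers.

## 2. Minimax filtering of sine series

Let

$$\varphi_j(x)=\sqrt2\sin\pi jx,\qquad \psi_j=(\pi j)^{-m}D^m\varphi_j .$$

Up to sign, $\psi_j$ is $\varphi_j$ for even $m$ and $\sqrt2\cos\pi jx$ for odd $m$. Both systems are therefore orthonormal in $L_2$. We also have the discrete sine identity

$$\sum_{i=1}^n\varphi_j(x_i)\varphi_l(x_i)=(n-1)\delta_{jl},\qquad 1\le j,l\le n-2. \tag{2.1}$$

Indeed, $\varphi_j\varphi_l=\cos\pi(j-l)x-\cos\pi(j+l)x$ is even and vanishes at $0$ and $1$. The sum in (2.1) is thus half the sum over the $2(n-1)$ multiples of $1/(n-1)$ in $(-1,1]$. On that grid $\cos\pi rx$ sums to zero for integers $r$ with $0<|r|<2(n-1)$.

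Put

$$g(x)=\max(1-x^m,0),\qquad b=\int_0^1g(1-g)=\frac m{(m+1)(2m+1)},$$

and define a real number $k>0$ and weights $g_j$ by

$$P(\pi k)^{-2m}=bk/n,\qquad g_j=g(j/k). \tag{2.2}$$

Since $k$ is a constant multiple of $n^{1/(2m+1)}$, we may assume $1<k\le n-2$. Solving (2.2) for $k$ gives

$$R_n:=\frac kn\int_0^1g=\frac{mk}{(m+1)n}=\gamma(m,P)\,n^{-2m/(2m+1)}. \tag{2.3}$$

We must therefore show that both minimax risks equal $R_n(1+o(1))$.

**LEMMA 2.1.** *If $W$ is normal with variance $\sigma^2$ and any mean, then for every event $A$*

$$E\,W^21_A\ge\sigma^2\big(1-\sqrt{3\Pr(A^c)}\big).$$

PROOF. We may assume that the bracket is positive. Since $EW^4\le3(EW^2)^2$, the Cauchy–Schwarz inequality gives $EW^21_{A^c}\le\sqrt{3\Pr(A^c)}\,EW^2$. Subtract this from $EW^2$ and use $EW^2\ge\sigma^2$. □

**THEOREM 2.1.** *Let $\|\cdot\|_*$ be either $\|\cdot\|_n$ or $\|\cdot\|$. Then*

$$\inf_{\hat f\in\mathscr F_n}\sup_{f\in\Theta}E_f\|\hat f-f\|_*^2\ge R_n(1+o(1)).$$

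PROOF. Fix $\tau\in(0,1)$ and take as regression function the random sum

$$F=\sum_{j<k}\vartheta_j\varphi_j,\qquad \vartheta_j=s_j\zeta_j,\qquad s_j^2=\frac{\tau g_j}{n(1-g_j)},$$

where the $\zeta_j$ are standard normal, independent of each other and of $\xi$. Let $A=\{F\in\Theta\}$. For $j<k$ we have $(\pi j)^m=(\pi k)^m(1-g_j)$, so by (2.2)

$$\|D^mF\|^2=\sum_{j<k}(\pi j)^{2m}\vartheta_j^2=\frac{\tau P}{bk}\sum_{j<k}g_j(1-g_j)\zeta_j^2 . \tag{2.4}$$

The mean of (2.4) is a Riemann sum tending to $\tau P<P$, and its variance is at most $C/k$. Chebyshev's inequality gives $\Pr(A^c)\to0$.

By (2.1), the log-likelihood is $-\frac12(n-1)\sum\vartheta_j^2$ plus an affine function of the $\vartheta_j$. Given $Y$, each $\vartheta_j$ is therefore normal with variance

$$\sigma_j^2=(s_j^{-2}+n-1)^{-1}\ge(s_j^{-2}+n/\tau)^{-1}=\tau g_j/n .$$

Let $\hat f$ be any estimator, and let $\sum_{j<k}t_j(Y)\varphi_j$ be its $\|\cdot\|_*$-orthogonal projection on the span of these sines. (Take $t_j=0$ if $\|\hat f\|_*=\infty$.) For either loss,

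$$\|\hat f-F\|_*^2\ge(1-n^{-1})\sum_{j<k}(\vartheta_j-t_j)^2 .$$

Apply Lemma 2.1 to $W=\vartheta_j-t_j$ conditionally on $Y$. Then average over $Y$, using Jensen's inequality $E\sqrt{\Pr(A^c\mid Y)}\le\sqrt{\Pr(A^c)}$. This yields

$$\sup_{f\in\Theta}E_f\|\hat f-f\|_*^2\ \ge\ E\|\hat f-F\|_*^21_A\ \ge\ (1-n^{-1})\big(1-\sqrt{3\Pr(A^c)}\big)\sum_{j<k}\sigma_j^2 . \tag{2.5}$$

The right side does not depend on $\hat f$, and $\sum\sigma_j^2\ge\tau n^{-1}\sum g_j=\tau R_n(1+o(1))$. As $\tau<1$ is arbitrary, the theorem follows. □

For the upper bound we begin with the ellipsoid

$$\Theta_0=\Big\{h=\sum_j\vartheta_j\varphi_j:\ \sum_j(\pi j)^{2m}\vartheta_j^2\le P\Big\}.$$

For $h\in\Theta_0$, $x\in[0,1]$ and integers $l\ge1$, the Cauchy–Schwarz inequality gives

$$\sum_{j\ge l}|\vartheta_j\varphi_j(x)|\le\Big(2P\sum_{j\ge l}(\pi j)^{-2}\Big)^{1/2}\le(P/l)^{1/2}. \tag{2.6}$$

Hence the series converges uniformly, and

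$$\|h\|_n^2\le P,\qquad \|Dh\|^2=\sum_j(\pi j)^2\vartheta_j^2\le P. \tag{2.7}$$

Pinsker's filter is the symmetric $n\times n$ matrix

$$G=(n-1)^{-1}\sum_{j<k}g_j\varphi_j\varphi_j^{\top}.$$

By (2.1), $G\varphi_j=g_j\varphi_j$ for $j\le n-2$, and $G$ vanishes on the orthogonal complement of these vectors. In particular $I-G$ is a contraction.

**THEOREM 2.2.** $\ \sup_{h\in\Theta_0}E\|G(h+\xi)-h\|_n^2\le R_n(1+Ck^{-1/2})$.

PROOF. The risk is $\|(I-G)h\|_n^2+E\|G\xi\|_n^2$. Split the series for $h$ after the term $j=n-2$. Use $1-g_j\le(j/k)^m$ and (2.2) for the first part, and (2.6) for the second:

$$\|(I-G)h\|_n\le\Big(\sum_{j\le n-2}(1-g_j)^2\vartheta_j^2\Big)^{1/2}+\Big(\frac P{n-1}\Big)^{1/2}\le\Big(\frac{bk}n\Big)^{1/2}(1+Ck^{-1/2}).$$

Since $g$ is nonincreasing on $[0,\infty)$,

$$E\|G\xi\|_n^2=\frac1n\sum_j g_j^2\le\frac kn\int_0^1g^2 .$$

It remains to note that $b+\int_0^1g^2=\int_0^1g$. □

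## 3. Polynomials and noncircularity

Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. The first lemma accounts for all possible boundary behaviour in $\Theta$.

**LEMMA 3.1.** *Every $f\in\Theta$ can be written as $f=p+h$ with $p\in\mathcal P_m$ and $h\in\Theta_0$.*

PROOF. The $\psi_j$ form an orthonormal basis of $L_2$, once the constant $1$ is adjoined when $m$ is odd. Thus $D^mf=c_0+\sum_j c_j\psi_j$, where $c_0$ is a constant and $\sum_j c_j^2\le P$. Put $h=\sum_j(\pi j)^{-m}c_j\varphi_j$. Then $h\in\Theta_0$, and termwise distributional differentiation gives $D^m(f-h)=c_0$. Hence $f-h\in\mathcal P_m$. □

We now modify $G$ so that it reproduces polynomials. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(I-G)p:\ p\in\mathcal P_m\}$, and put

$$H=G+\Pi(I-G).$$

**LEMMA 3.2.** *If $f=p+h$ with $p\in\mathcal P_m$, then*

$$E_f\|HY-f\|_n^2\le E\|G(h+\xi)-h\|_n^2+(m+1)/n .$$

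PROOF. The matrix $I-H=(I-\Pi)(I-G)$ annihilates $p$. Therefore

$$HY-f=\xi-(I-H)(h+\xi)=\Pi\xi+(I-\Pi)\big(G(h+\xi)-h\big).$$

The last two terms are orthogonal, $I-\Pi$ is a contraction, and $E\|\Pi\xi\|_n^2=n^{-1}\operatorname{rank}\Pi\le(m+1)/n$. □

## 4. Minimax smoothing

The result for the discrete loss is now immediate.

PROOF OF THEOREM 1(i). Lemmas 3.1 and 3.2 and Theorem 2.2 give

$$\sup_{f\in\Theta}E_f\|HY-f\|_n^2\le R_n(1+Ck^{-1/2}), \tag{4.1}$$

because $(m+1)/n\le CR_n/k$. Combine this with Theorem 2.1 and (2.3). □

For the $L_2$-loss the vector $HY$ must be turned into a function. A step function alone will not do, since for $m\ge2$ the slopes of functions in $\Theta$ are unbounded. It suffices to subtract a polynomial fit first.

**LEMMA 4.1.** *There is a linear map $J$ from $\mathbb R^n$ to piecewise polynomials such that $(Jv)(x_i)=v_i$ for all $i$ and*

$$\|Jv-f\|\le(1+C/n)\|v-f\|_n+C/n,\qquad v\in\mathbb R^n,\ f\in\Theta.$$

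PROOF. Let $\Delta_i=[(i-1)/n,\,i/n)$, with the point $1$ added to $\Delta_n$. Then $x_i\in\Delta_i$. Let $Sv$ be the function equal to $v_i$ on $\Delta_i$, so that $\|Sv\|=\|v\|_n$. If $u$ is continuous with $Du\in L_2$, then $|u(x_i)-u(x)|^2\le n^{-1}\int_{\Delta_i}(Du)^2$ for $x\in\Delta_i$. Integrating and summing gives

$$\|Su-u\|\le n^{-1}\|Du\|. \tag{4.2}$$

On the finite-dimensional space $\mathcal P_m$ we thus have $\|Du\|\le C\|u\|\le C\|u\|_n+Cn^{-1}\|Du\|$. For large $n$ it follows that

$$\|Du\|\le C\|u\|_n,\qquad u\in\mathcal P_m. \tag{4.3}$$

Let $q\in\mathcal P_m$ be the least squares fit to $v$, and define $Jv=q+S(v-q)$. This is linear in $v$ and interpolates $v$. Since $Jv-f=S(v-f)+S(f-q)-(f-q)$, inequality (4.2) gives

$$\|Jv-f\|\le\|v-f\|_n+n^{-1}\|D(f-q)\|.$$

Write $f=p+h$ as in Lemma 3.1. Then $q-p$ is the least squares fit to $v-p=(v-f)+h$, so $\|q-p\|_n\le\|v-f\|_n+\|h\|_n$. By (4.3) and (2.7),

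$$\|D(f-q)\|\le\|Dh\|+C\|q-p\|_n\le C+C\|v-f\|_n .\qquad\square$$

PROOF OF THEOREM 1(ii). The lower bound is in Theorem 2.1. For the upper bound take the linear estimator $\tilde f_n=JHY$. Lemma 4.1, Minkowski's inequality and (4.1) give

$$\sup_{f\in\Theta}\big(E_f\|\tilde f_n-f\|^2\big)^{1/2}\le R_n^{1/2}(1+Ck^{-1/2})+C/n=R_n^{1/2}(1+o(1)).\qquad\square$$

Since $\tilde f_n$ interpolates $HY$, it attains the bound in (i) as well.

**REMARKS.**

(1) Lemmas 3.1 and 3.2 take the place of Section 3 of Nussbaum (1985). That section uses the Bernoulli polynomial representation of splines, a spectral formula of Craven and Wahba (1979), and repeated eigenvalue separation. Because (2.1) is exact, the auxiliary cutoffs at orders $k/\log k$ and $k\log k$ also disappear.

(2) The customary lower bound argument subtracts from the Bayes risk the contribution of parameters outside $\Theta$ (Nussbaum, 1985, Theorem 2.1; Tsybakov, 2009, Chapter 3). One must then confine the estimator to a bounded set and show that the remainder is negligible on the scale $R_n$. In (2.5) the correction is a factor instead, and it holds for arbitrary estimators. All that is needed is $\Pr(A^c)\to0$, and the two losses are covered together.

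(3) The proof also gives a remainder term. Take $\tau=1-k^{-1/4}$ in Theorem 2.1. The Riemann sums there have relative error $O(k^{-1})$, so (2.4) and Chebyshev's inequality give $\Pr(A^c)\le Ck^{-1/2}$. Both minimax risks therefore lie between $R_n(1-Ck^{-1/4})$ and $R_n(1+Ck^{-1/2})$. These orders are not claimed to be sharp.

(4) Normality enters only in Theorem 2.1; the upper bounds need only $E\xi=0$ and $E\xi\xi^\top=I$. Equidistance of the design is used in (2.1) and Lemma 4.1. The estimator $\tilde f_n$ may have jumps and differs from Nussbaum's spline. The present argument does not recover his eigenvalue estimates, which Theorem 1 does not require.
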